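# The price of a finite weather forecast for a road de-icing device: Long and short horizons

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimal energy that keeps a heated road free of frost is defined for a winter known in advance, whereas a device only knows the weather for a time $\tau$ ahead. We consider a two-dimensional layered road with a Stefan-Boltzmann surface condition. It is heated by a coolant circulating at constant speed in a closed loop, with a flux condition at the inlet. The weather is bounded and may vary along the surface, the forecast is exact, and the heating power is nonnegative with no upper bound. Let $\rho(\tau)$ be the best factor by which a frost-free strategy can be guaranteed to approach the minimal energy. For every such road we prove that $\rho(\tau)-1$ is of exact order $1/\tau$ as $\tau\to\infty$. We also prove that $\tau\log\rho(\tau)\to D^2/4$ as $\tau\to0$, where $D$ is the largest diffusive distance from the inlet to the surface. Thus, although the road forgets its temperature exponentially fast, no predictive controller is exponentially close to optimal uniformly in the weather. The upper bounds come from explicit strategies. The lower bounds use faint frosts localized on the surface.

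**Keywords:** Optimal control, Unilateral constraint, Predictive control, Competitive ratio, Road heating, De-icing

# 1 Introduction

## 1.1 Context

A road can be kept above freezing by circulating a warm fluid in a porous layer under its surface. To size such a device, Bernardin and Münch [2] in one dimension, and Bernardin, Lemoine and Münch [1] in two, minimize the heating energy under a pointwise lower bound on the surface temperature. Their optimal control is computed from six months of recorded weather.

A device in service cannot use this control. Heat takes time to reach the surface, so it must be supplied before the frost, on the basis of a forecast of limited range. The explicit command laws discussed in [1, Remark 1] and [2, Section 5.5] are a first response to this difficulty. The minimal energy is a design value only to the extent that some implementable law comes close to it. We determine how close the best law can come in the worst case, as a function of the range of the forecast.

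## 1.2 2D diffusion-advection model

The cross-section of the road is $\Omega=(0,L)\times(0,h_e)$, where $y$ is the depth. It consists of finitely many horizontal layers. On each of them the heat capacity $c$ and the conductivity $k$ are positive constants. The top layer is $0<y<e_1$, with constants $c_1,k_1$, and the porous layer is $e_1<y<e_1+e_2$. The surface, the inlet and the outlet are
$$\Sigma_b=(0,L)\times\{0\},\quad \Sigma_c=\{0\}\times(e_1,e_1+e_2),\quad \Sigma_d=\{L\}\times(e_1,e_1+e_2).$$
We fix $v>0$ and set $b=v\,1_{(e_1,e_1+e_2)}(y)$ and $\langle\theta\rangle=e_2^{-1}\int_{\Sigma_d}\theta$. The fluid leaving the road is mixed, reheated with a power $u(t)\ge0$, and reinjected at the temperature $q=\langle\theta\rangle+u/(ve_2)$. The temperature solves
$$
\begin{cases}
c\,\partial_t\theta-\operatorname{div}(k\nabla\theta)+b\,\partial_x\theta=0 &\text{in }\Omega,\\
k\,\partial_\nu\theta=f_1-f_2\theta-\sigma\varepsilon\theta^4&\text{on }\Sigma_b,\\
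k\,\partial_\nu\theta=v(q-\theta)&\text{on }\Sigma_c,\\
k\,\partial_\nu\theta=0&\text{on the rest of }\partial\Omega,\\
\theta(\cdot,0)=\theta_0 .
\end{cases}\tag{1}
$$

We fix a threshold $\underline\theta>0$ and bounds $0<\underline h\le\bar h$ and $\bar f>\bar h\underline\theta+\sigma\underline\theta^4$. We set $\bar\theta=\bar f/\underline h$. A *winter* is a quadruple $\mathbf f=(\theta_0,\varepsilon,f_1,f_2)$ of measurable functions, the last three (the *weather*) being defined on $\Sigma_b\times(0,\infty)$, such that
$$0\le\theta_0\le\bar\theta,\qquad 0\le\varepsilon\le1,\qquad 0\le f_1\le\bar f,\qquad \underline h\le f_2\le\bar h.$$

This is the model of [1] for a layered road and a constant flow, with three changes.

- The inlet condition is the flux condition of Danckwerts [3] instead of $\theta=q$.
- The power is computed from the mean outlet temperature. With these two changes, $u$ is exactly the heat received by the road.
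- The weather may depend on $x$, as it does under shade or patches of snow.

## 1.3 The control problem with a finite forecast

A *control* is a locally bounded function $u\ge0$ on $[0,\infty)$, and its energy is $E(u)=\int_0^\infty u$. It is *feasible* if the solution $\theta[u]$ of (1) satisfies $\theta[u]\ge\underline\theta$ on $\Sigma_b\times(0,\infty)$. Let $E^*(\mathbf f)$ be the infimum of $E$ over the feasible controls, and let $\mathcal F$ be the set of winters with $E^*(\mathbf f)<\infty$.

A *strategy with horizon* $\tau$ assigns a feasible control $u_{\mathbf f}$ to each $\mathbf f\in\mathcal F$, subject to one rule. If two winters have the same $\theta_0$ and the same weather up to time $t+\tau$, their controls agree a.e. on $[0,t]$. This includes feedback laws and receding horizon schemes, whatever their terminal conditions, provided they are feasible. We study the nonincreasing function
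$$\rho(\tau)=\inf\big\{\rho:\ \text{some strategy with horizon }\tau\text{ has }E(u_{\mathbf f})\le\rho E^*(\mathbf f)\text{ for all }\mathbf f\in\mathcal F\big\}.$$

For $P\in\overline\Omega$, let $d(P)$ be the infimum of $\int\sqrt{c/k}\,ds$ over the polygonal paths from $\Sigma_c$ to $P$ having no segment in an interface. This function is Lipschitz, vanishes on $\Sigma_c$, and satisfies $k|\nabla d|^2\le c$ a.e. We write $d(x)=d(x,0)$ and $D=\max_{[0,L]}d(x)$. The main result is that, for every road as above, there are $C_-,C_+>0$ with
$$1+\frac{C_-}{\tau}\le\rho(\tau)\le1+\frac{C_+}{\tau}\quad(\tau\ge1),\qquad\qquad \lim_{\tau\to0}\tau\log\rho(\tau)=\frac{D^2}{4}.\tag{2}$$
There is no additive term in the definition of $\rho$, and the constants do not depend on the duration of the frost. They do depend on the road and on the bounds on the weather. The upper bounds apply in particular to weather independent of $x$. The lower bounds use an $x$-dependent $f_1$ of small amplitude, and we do not claim them for uniform weather.

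Section 2 deals with the direct problem, its behavior at high frequency (Lemma 3) and the cost of preheating (Lemma 5). In Section 3 we build a strategy with ratio $1+O(1/\tau)$ (Theorem 1). Section 4 contains the main step, which is that no strategy does better (Theorem 2). It rests on two interlaced trains of heat pulses that protect two points of the surface at exactly the same cost (Proposition 8). Small shifts in the times of the frosts favor one train or the other, and the better train is only revealed beyond the range of the forecast. Section 5 treats short forecasts (Theorem 3).

For coercive problems, the influence of distant data is known to decay exponentially. See [4] for linear-quadratic control of evolution equations, and [5, 6] for the resulting performance of predictive methods in finite dimension. Theorem 2 shows that this fails for the present problem. The rate $1+O(1/\tau)$ is familiar in discrete online optimization with switching costs [7, 8], and the averaging of overlapping plans in Section 3 is the idea of [7]. Lower bounds for that setting are given in [9], where the adversary chooses cost coefficients and constraints. Here the equation and the cost are fixed, and the adversary only acts through the heat flux at the surface. To our knowledge, the order of the best ratio was not known for a partial differential equation with a pointwise state constraint. We also use the concavity of the state with respect to the control, which is taken from [1, Lemma 3], and a mean-zero penalty in the spirit of [10].

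# 2 Analysis of the boundary value problem (1)

## 2.1 Well-posedness and comparison

Set $F(\theta)=\sigma\varepsilon(\theta^+)^4+f_2\theta-f_1$, which is increasing and convex in $\theta$, and
$$\mathfrak a(\theta,\varphi)=\int_\Omega\big(k\nabla\theta\cdot\nabla\varphi+b\,\partial_x\theta\,\varphi\big)+v\int_{\Sigma_c}(\theta-\langle\theta\rangle)\varphi .$$
The weak form of (1) is
$$\int_\Omega c\,\partial_t\theta\,\varphi+\mathfrak a(\theta,\varphi)+\int_{\Sigma_b}F(\theta)\varphi=\frac{u}{e_2}\int_{\Sigma_c}\varphi,\qquad\varphi\in H^1(\Omega).\tag{3}$$
Integration in $x$ gives $\mathfrak a(1,\varphi)=\mathfrak a(\varphi,1)=0$ and
$$\mathfrak a(\varphi,\varphi)=\int_\Omega k|\nabla\varphi|^2+\frac v2\int_{\Sigma_c\cup\Sigma_d}\varphi^2-v\langle\varphi\rangle\int_{\Sigma_c}\varphi\ \ge\int_\Omega k|\nabla\varphi|^2 .$$
Moreover $\mathfrak a(\varphi,\varphi^+)\ge\mathfrak a(\varphi^+,\varphi^+)$. Testing with the positive part of a difference therefore gives the comparison principle between sub- and supersolutions, for any nondecreasing $F$.

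The boundary integrals in (3) can be written as integrals over $\Omega$ of a derivative in the normal direction. After even reflections and the change of variable $dy'=c\,dy$, one obtains an equation in divergence form with bounded coefficients. Hence the results of [11, 12] hold up to the boundary: bounded solutions are continuous for $t>0$, and nonnegative supersolutions satisfy the weak Harnack inequality.

For $\beta\in(0,\infty)$, we call $(L_\beta)$ the problem (3) with $F(\theta)=\beta\theta$. We call $(L_\infty)$ the problem with $\theta=0$ on $\Sigma_b$. The solution with zero initial datum is $\mathcal K_\beta*u$, where $\mathcal K_\beta(\cdot,t)\ge0$ is the response to a unit impulse.

**Lemma 1.** *There are $C,\lambda>0$, depending on $\beta$, such that the semigroup of $(L_\beta)$ has norm at most $Ce^{-\lambda t}$ on $L^\infty(\Omega)$, and $\|\mathcal K_\beta(\cdot,t)\|_\infty\le Ct^{-3/4}e^{-\lambda t}$.*

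*Proof.* The form of $(L_\beta)$ is coercive for the $H^1$ norm. The semigroup is thus analytic and exponentially stable in $L^2$. It is positive, and it is contractive in $L^\infty$ and in $L^1(c\,dxdy)$ because $\mathfrak a(1,\cdot)=\mathfrak a(\cdot,1)=0$. Nash's inequality shows that it maps $L^2$ to $L^\infty$ with norm $O(t^{-1/2})$ for $t\le1$ [13, Chapter 6]. The adjoint semigroup maps $L^2$ to $H^1$ with norm $O(t^{-1/2})$. By duality, the trace inequality $\|\varphi\|^2_{L^2(\partial\Omega)}\le C\|\varphi\|_{L^2}\|\varphi\|_{H^1}$ then gives $\|\mathcal K_\beta(\cdot,t)\|_{L^2}\le Ct^{-1/4}$. Composing these estimates proves the lemma. □

**Lemma 2.** *For every winter and every control, (1) has a unique locally bounded solution. The map $u\mapsto\theta[u]$ is nondecreasing and concave, and*
$$0\le\theta[0]\le\bar\theta,\qquad 0\le\theta[u]-\theta[0]\le\mathcal K_{\underline h}*u.$$
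*There is $C_1$, independent of the winter and of $u$, such that $Q(t)=\|\theta[u](t)-\theta[0](t)\|_\infty$ satisfies*
$$\int_{t_0}^{t_1}Q\le C_1\Big(Q(t_0)+\int_{t_0}^{t_1}u\Big),\qquad 0\le t_0\le t_1.\tag{4}$$

*Proof.* The function $0$ is a subsolution and $\bar\theta+\mathcal K_{\underline h}*u$ is a supersolution. On a bounded time interval we may therefore truncate $F$ to a Lipschitz increasing function, for which existence is classical. Uniqueness and monotonicity follow from comparison. Since $F$ is convex, a convex combination of solutions is a subsolution for the same combination of the controls. This is the concavity. Finally, $\theta[u]-\theta[0]$ is a nonnegative subsolution of $(L_{\underline h})$. We apply Lemma 1 from the time $t_0$ and integrate to get (4). □

## 2.2 The linear problem at high frequency

For $\operatorname{Re}z^2\ge0$, the function $w_z=\int_0^\infty e^{-z^2t}\mathcal K_\beta(\cdot,t)\,dt$ solves
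$$z^2\int_\Omega c\,w_z\bar\varphi+\mathfrak a(w_z,\bar\varphi)+\beta\int_{\Sigma_b}w_z\bar\varphi=\frac1{e_2}\int_{\Sigma_c}\bar\varphi ,\tag{5}$$
with the usual modification if $\beta=\infty$. The next lemma is a version of Varadhan's asymptotics [14]. Its first part uses the weighted method of Davies [15].

**Lemma 3.** *Let $\beta\in(0,\infty]$.*

*(i) For $|\arg z|\le\pi/3$ and $|z|$ large, (5) has a unique solution, holomorphic in $z$. For every $\eta>0$ and $|z|$ large enough in this sector,*
$$|w_z(P)|\le e^{-(d(P)-\eta)\operatorname{Re}z},\qquad P\in[0,L]\times[0,e_1/2].$$

*(ii) As $z\to+\infty$, $z^{-1}\log w_z(P)\to-d(P)$ for every $P\in(0,L)\times(0,e_1/2]$. If $\beta<\infty$, this also holds for $P\in\Sigma_b$.*

*Proof.* **Upper bound.** Let $\Psi=(1-\eta)d\operatorname{Re}z$, $U=e^\Psi w_z$ and $\mathcal N^2=\|\nabla U\|_2^2+|z|^2\|U\|_2^2$. Take $\varphi=e^{2\Psi}w_z$ in (5), multiply by $\bar z/\operatorname{Re}z$ and take the real part. The terms containing $c$ and $k$ are at least the integral of
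$$k|\nabla U|^2+\big(c|z|^2-k|\nabla\Psi|^2\big)|U|^2-2\frac{|\operatorname{Im}z|}{\operatorname{Re}z}\,k|\nabla\Psi||U||\nabla U|.$$
Since $\sqrt k|\nabla\Psi|\le(1-\eta)\sqrt c\operatorname{Re}z$, this expression is at least $\eta(k|\nabla U|^2+c|z|^2|U|^2)$.

The drift term and the boundary terms are $O(\mathcal N^2/|z|)$, by the trace inequality. For the nonlocal term we use that $\Psi=0$ on $\Sigma_c$ and $\Psi\ge0$ on $\Sigma_d$. The right-hand side is $O(\mathcal N)$. Hence $\mathcal N\le C_\eta$ for large $|z|$. The same computation with $\Psi=0$ gives coercivity, and therefore existence, uniqueness and holomorphy.

In the top layer, $k_1\Delta w_z=c_1z^2w_z$. After reflection in the side walls, local $H^2$ regularity gives, for small $r$,
$$|w_z(P)|\le C_r|z|^2\|w_z\|_{H^1(B(P,r)\cap\Omega)}\le C_{r,\eta}|z|^2e^{-(1-\eta)(d(P)-Cr)\operatorname{Re}z}.$$
Since $\eta$ and $r$ are arbitrary, (i) follows.

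**Lower bound.** For real $z$ we have $w_z>0$ in $\Omega$. Put $\Gamma(P)=\limsup_{z\to\infty}(-z^{-1}\log w_z(P))$. The interior Harnack inequality, applied along a chain of discs of radius $1/z$, gives
$$w_z(P')\ge e^{-C(1+z|P-P'|)}w_z(P)\tag{6}$$
on each compact subset of $\Omega$ for large $z$, with $C$ independent of the subset.

Consider a rectangle inside one layer, with coordinates $0<\xi<l$ and $|\xi'|<r$. The function
$$e^{bx/2k}\sinh\big(p(l-\xi)\big)\cos\frac{\pi\xi'}{2r},\qquad p^2=\frac ckz^2+\frac{b^2}{4k^2}+\frac{\pi^2}{4r^2},\tag{7}$$
solves the equation and vanishes on three sides.

First take $\xi=x$, $l=r$, and the fourth side on the inlet, centered at $(0,y_0)$. There we have $k\partial_\nu w_z+vw_z\ge1/e_2$. Comparison with $C^{-1}z^{-1}e^{-pr}$ times (7) gives $\Gamma(r/2,y_0)\le Cr$. By (6), $\Gamma$ is then finite and Lipschitz, and its continuous extension is nonpositive on $\Sigma_c$.

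Next let $[P,P']$ be a segment in an open layer. Take a thin rectangle around it with $\xi=0$ at $P$ and $l=|P-P'|+r$. We bound $w_z$ from below on the side $\xi=0$ by (6), compare with (7), and let $r\to0$. This gives $\Gamma(P')\le\Gamma(P)+\sqrt{c/k}\,|P-P'|$. Hence $\Gamma\le d$ in $\Omega$.

Finally let $\beta<\infty$ and $x_0\in(0,L)$. On $(x_0-r,x_0+r)\times(0,r)$ we compare with a multiple of $(k_1p\cosh py+\beta\sinh py)\cos(\pi(x-x_0)/2r)$, which satisfies the surface condition. We obtain $\limsup(-z^{-1}\log w_z(x_0,0))\le\Gamma(x_0,r)+Cr$. Letting $r\to0$ and using (i), we get (ii). □

We write $K_\beta(x,t)=\mathcal K_\beta(x,0,t)$, extended by $0$ for $t\le0$.

**Lemma 4.** *Let $\beta<\infty$. Then $K_\beta$ is continuous on $[0,L]\times\mathbb R$ and smooth in $t$, and $|\partial_t^nK_\beta|\le C_ne^{-\lambda t}$ for $t\ge0$. For each $x\in(0,L)$, the function $K_\beta(x,\cdot)$ is not identically zero and*
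$$\limsup_{t\to0}\,t\log K_\beta(x,t)\le-d(x)^2/4.$$

*Proof.* Invert the Laplace transform on a line $\operatorname{Re}s=s_0$ with $s_0$ large. On this line $\operatorname{Re}\sqrt s\ge\max(\sqrt{s_0},\sqrt{|s|/2})$. Lemma 3(i) gives the regularity, as well as
$$K_\beta(x,t)\le C_\eta e^{s_0t-(d(x)-2\eta)\sqrt{s_0}}.$$
For small $t$ we choose $\sqrt{s_0}=(d(x)-2\eta)/2t$. The decay of the derivatives for $t\ge1$ follows from the analyticity of the semigroup and Lemma 1. Non-vanishing follows from Lemma 3(ii). □

In particular, by Lemma 2,
$$0\le\theta[u]-\theta[0]\le C\int_0^te^{-\lambda(t-r)}u(r)\,dr\quad\text{on }\Sigma_b.\tag{8}$$

## 2.3 Preheating

**Lemma 5.** *Let $B>0$.*

*(i) For each $t>0$ there is $A$, independent of the winter, such that $u\ge A$ on an interval $[t_0-t,t_0]\subset[0,\infty)$ implies $\theta[u](t_0)\ge B$ in $\overline\Omega$.*

*(ii) Let $\eta>0$. If $t$ is small and the conclusion is only required on $\Sigma_b$, one may take $A=e^{(D^2+\eta)/4t}$.*

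*Proof.* Shift time so that the interval is $[0,t]$. Let $S(\cdot,r)=\int_0^r\mathcal K_\infty$, which is nondecreasing in $r$. Since $\theta\ge0$, comparison gives $\theta\ge AS$. Fix a small $\eta>0$. By the weak Harnack inequality, $S(\cdot,(1-\eta)t)$ has a positive lower bound on $\{y\ge\eta\}$.

In the strip $0<y<\eta$, for $(1-\eta)t<r<t$, consider
$$\vartheta=2Be^{py+\kappa p^2(r-t)}-B,\qquad \kappa=\frac{k_1}{c_1},\qquad p=\max\Big\{\frac2{\kappa t},\frac1\eta,\frac{\sigma B^3+\bar h}{k_1}\Big\}.$$
It solves the heat equation of the top layer, and it is negative at $r=(1-\eta)t$. On $y=0$ we have $\vartheta\le B$ and $k_1\partial_y\vartheta\ge F(\vartheta)$. Indeed, $F(\vartheta)\le0$ where $\vartheta\le0$, and $k_1\partial_y\vartheta\ge k_1pB$ where $\vartheta>0$. On $y=\eta$ we have $\vartheta\le2Be^{p\eta}$. Consequently, if
$$A\,S(\cdot,(1-\eta)t)\ge2Be^{p\eta}\quad\text{on }\{y=\eta\},\tag{9}$$
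then $\theta(t)\ge\vartheta(t)\ge B$ in the strip. Requiring (9) on all of $\{y\ge\eta\}$ proves (i).

For (ii) we use de Bruijn's Tauberian theorem [16, Theorem 4.12.9]: if the Laplace transform of a positive measure $\mu$ on $[0,\infty)$ has logarithm equivalent to $-d\sqrt s$ as $s\to\infty$, then $t\log\mu([0,t])\to-d^2/4$ as $t\to0$. With Lemma 3(ii), it gives $t\log S(P,t)\to-d(P)^2/4$ at the points $P$ of a finite $\eta$-net of the line $y=\eta$.

If $P'$ lies on this line and $|P-P'|\le\eta$, the parabolic Harnack inequality in the top layer gives, for small $t$,
$$S(P',(1-\eta)t)\ge e^{-C\eta/t}S(P,(1-2\eta)t).$$
Moreover $d(P)\le D+C\eta$, and $p\eta=2\eta/\kappa t$ for small $t$. So (9) holds with $A=e^{(D^2+C\eta)/4t}$, where $C$ does not depend on $\eta$. Renaming $\eta$ gives (ii). □

Concavity makes this lemma linear for small increments. If $A$ is given by Lemma 5 for the level $\bar\theta+B$, then for $0\le g\le B$,
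$$u\ge\frac gBA\ \text{ on }[t_0-t,t_0]\quad\Longrightarrow\quad\theta[u](t_0)\ge\theta[0](t_0)+g.\tag{10}$$
The conclusion holds in $\overline\Omega$ in case (i) and on $\Sigma_b$ in case (ii).

# 3 A strategy for long forecasts

Fix an integer $n\ge1$. For each integer $j\ge1-n$, consider the controls supported in $[j-2,j+n]\cap[0,\infty)$ such that $\theta[u]\ge\underline\theta$ on $\Sigma_b$ at all positive times in $[j,j+n]$. Let $E_j$ be the infimum of their energies. This is a convex problem, which only involves $\theta_0$ and the weather up to time $j+n$.

As a function of these data, choose such a control $u_j$ with $E(u_j)\le(1+1/n)E_j$. If $E_j=0$, then (8) shows that we can take $u_j=0$. The strategy is
$$u=\frac1n\sum_{j\ge1-n}u_j.\tag{11}$$

**Theorem 1.** *Formula (11) defines a strategy with horizon $n+2$. There is $C$, independent of $n$, such that $E(u)\le(1+C/n)E^*(\mathbf f)$ for all $\mathbf f\in\mathcal F$.*

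*Proof.* **Feasibility.** The plan $u_j$ vanishes before time $j-2$ and uses no weather beyond time $j+n$, so the horizon is $n+2$. At a time $t\in[i,i+1]$, each of the $n$ plans $u_{i-n+1},\dots,u_i$ satisfies the constraint. By concavity so does their mean, and by monotonicity so does $u$.

**Cost of one plan.** Let $u^*$ be feasible with finite energy, and let $Q$ be associated with $u^*$ as in Lemma 2. Extend both by zero to negative times. We claim that
$$E_j\le\int_{j-1}^{j+n}u^*+C\int_{j-1}^jQ.\tag{12}$$
For $j\le1$ it suffices to take $u^*1_{[0,j+n]}$. Let $j\ge2$, and pick $t_0\in[j-1,j]$ with $Q(t_0)\le\int_{j-1}^jQ$. Apply Lemma 5(i) with duration $1$. Let $A_0$ be the power for the level $\underline\theta$, put $B=C_1A_0$, and let $A_1$ be the power for the level $\bar\theta+B$.

If $Q(t_0)\le B$, use the control
$$\frac{Q(t_0)}{B}A_1\,1_{[t_0-1,t_0]}+u^*1_{[t_0,j+n]}.$$
By (10), its state dominates $\theta[u^*]$ at time $t_0$. By comparison it does so up to time $j+n$. This gives (12).

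If $Q(t_0)>B$, let $t_1$ be the first time in $[t_0,j+n]$ at which $Q\le B$, or $t_1=j+n$ if there is none. Use the control
$$A_01_{[t_0-1,t_1]}+A_11_{[t_1-1,t_1]}+u^*1_{[t_1,j+n]}.$$
The first term enforces the constraint on $[t_0,t_1]$. If $t_1<j+n$, the second gives a state at least $\bar\theta+B\ge\theta[u^*](t_1)$ at time $t_1$, so the constraint also holds afterwards. By (4),
$$A_0(t_1-t_0)\le\frac1{C_1}\int_{t_0}^{t_1}Q\le Q(t_0)+\int_{t_0}^{t_1}u^*.$$
Since $A_0+A_1\le(A_0+A_1)Q(t_0)/B$, we again obtain (12).

**Summation.** By (4), $\int_0^\infty Q\le C_1E(u^*)$. Summing (12) gives $\sum_jE_j\le(n+1+CC_1)E(u^*)$. We multiply by $(1+1/n)/n$ and take the infimum over $u^*$. □

# 4 The rate $1/\tau$ cannot be improved

Fix any constants $\varepsilon_*\in[0,1]$ and $h_*\in[\underline h,\bar h]$. Set $\beta_*=h_*+4\sigma\varepsilon_*\underline\theta^3$ and $K=K_{\beta_*}$. All the winters of this section have $\theta_0=\underline\theta$, $\varepsilon=\varepsilon_*$ and $f_2=h_*$.

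## 4.1 Reduction to a linear problem

A *demand* is a finite set $G$ of triples $(x,t,g)$, with $g>0$ and with distinct points $(x,t)\in(0,L)\times(0,\infty)$. A positive measure $\mu$ on $[0,\infty)$ *meets* $G$ if $(K*\mu)(x,t)\ge g$ for each triple. Let $V(G)$ be the infimum of the masses of such measures.

**Lemma 6.** *Let $\rho>\rho(\tau)$ and $\tau'>\tau$. For any finite family of demands with $V(G)<\infty$, there are controls $u_G$ meeting $G$ such that $E(u_G)\le\rho V(G)$. Moreover, $u_G=u_{G'}$ a.e. on $[0,t]$ whenever $G$ and $G'$ have the same triples with time at most $t+\tau'$.*

*Proof.* Choose $\eta>0$ and a strategy with horizon $\tau$ and ratio at most $\rho(1+\eta)^{-2}$.

**The winters.** Since $K$ is continuous, for each $G$ there is a control $u_G^\circ$ of energy at most $(1+\eta)V(G)$ that satisfies all the inequalities of $G$ strictly. For $G=\emptyset$ we take $u^\circ_G=0$.

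Replace each triple by a smooth nonnegative bump with maximum $g$ at $(x,t)$. We use the same shape and the same radius for all the triples of the family. Let $\phi_G$ be the sum of the bumps of $G$. We take the radius smaller than $\tau'-\tau$, and so small that the bumps are disjoint, lie in $(0,L)\times(0,\infty)$, and satisfy $K*u_G^\circ>\phi_G$ on the support of $\phi_G$.

Let $\zeta$ solve the linear problem with $u=0$, zero initial datum, and $\zeta=\phi_G$ on $\Sigma_b$. It is bounded by $\max\phi_G$. By boundary regularity for the heat equation in the top layer, $\partial_\nu\zeta$ is bounded on $\Sigma_b\times(0,\infty)$. For $\delta>0$ set
$$f_1=-\delta k_1\partial_\nu\zeta+h_*(\underline\theta-\delta\phi_G)+\sigma\varepsilon_*(\underline\theta-\delta\phi_G)^4 .$$
For small $\delta$ we have $0<f_1<\bar f$. This defines a winter $\mathbf f_G$ for which $\theta[0]=\underline\theta-\delta\zeta$. Its weather up to a given time depends only on $\phi_G$ up to that time. We use the same $\delta$ for the whole family.

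**Linearization.** Let $E(u)=O(\delta)$ and $\Theta=\theta[u]-\theta[0]$. By (8), $\Theta=O(\delta)$ on the surface. So $\Theta-\mathcal K_{\beta_*}*u$ solves $(L_{\beta_*})$ with no control and with a surface source of size $O(\delta^2)$. Comparison with constants gives
$$\theta[u]=\underline\theta-\delta\phi_G+K*u+O(\delta^2)\quad\text{on }\Sigma_b\times(0,\infty).\tag{13}$$

For small $\delta$, the control $\delta u_G^\circ$ is therefore feasible. We use (13) on the support of $\phi_G$, and $\theta[u]\ge\theta[0]=\underline\theta$ on the rest of the surface. Thus $E^*(\mathbf f_G)\le\delta(1+\eta)V(G)$.

Write $\delta\tilde u_G$ for the control that the strategy assigns to $\mathbf f_G$. Its energy is $O(\delta)$, so (13) gives $K*\tilde u_G\ge\phi_G-O(\delta)$. For small $\delta$, the controls $u_G=(1+\eta)\tilde u_G$ have all the required properties. □

## 4.2 Two interlaced trains of pulses

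We need to control the phase of the transfer function $\hat K(x,s)=w_{\sqrt s}(x,0)$ on the imaginary axis. Lemma 3 does not exclude zeros there. The next lemma, which is close to the theory of functions of completely regular growth [17], allows us to avoid them.

Fix $x\in(0,L)$ and put $H(z)=e^{d(x)z}w_z(x,0)$. Given $\eta,A>0$, we call $p>0$ *regular* if $H$ has no zero in the disc $|z-pe^{i\pi/4}|\le A$ and satisfies there
$$\big|\log|H|\big|\le\eta p,\qquad|H'/H|\le\eta.$$

**Lemma 7.** *For fixed $\eta$ and $A$, the set of $p\in[R,2R]$ that are not regular has measure $o(R)$ as $R\to\infty$.*

*Proof.* Let $I=[1,2]e^{i\pi/4}$. Choose smooth bounded domains with $I\cup\{1\}\subset\mathcal D'\Subset\mathcal D\Subset\{z\ne0:|\arg z|<\pi/3\}$. By Lemma 3, there are $\eta_R\to0$ such that
$$U_R(z)=\eta_RR-\log|H(Rz)|$$
is nonnegative and superharmonic in $\mathcal D$, with $U_R(1)=o(R)$.

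Write $U_R$ as the sum of a nonnegative harmonic function and of the Green functions of $\mathcal D$ with poles at the zeros of $H(R\,\cdot)$. Evaluation at $1$ shows that the number $n$ of zeros $z_1,\dots,z_n$ in $\overline{\mathcal D'}$ is $o(R)$. Harnack's inequality, applied to the remaining terms, gives
$$\log|H(Rz)|=\sum_{j\le n}\log|z-z_j|+h_R(z),$$
where $h_R$ is harmonic in $\mathcal D'$ and locally uniformly $o(R)$. It follows that $\log|H(R\,\cdot)|$ is $o(R)$ in $L^1(I)$. It also follows that, uniformly within distance $A$ of $RI$,
$$\frac{H'}{H}(z)=T(z)+o(1),\qquad T(z)=\sum_{j\le n}\frac1{z-Rz_j}.$$

Rotate the line containing $RI$ onto the real axis. On it, $\operatorname{Im}T$ has $L^1$ norm at most $\pi n$, and $\operatorname{Re}T$ is the Hilbert transform of a measure of mass $\pi n$. By Kolmogorov's weak $L^1$ inequality [18, Chapter III], $|T|\le\eta/4$ outside a set of measure $Cn/\eta=o(R)$.

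The points of $RI$ within distance $2A$ of some $Rz_j$ form a set of measure at most $4An$. Over the other points, $\sum_j|z-Rz_j|^{-2}$ has integral $O(n/A)$. This sum is thus at most $\eta/8A$ outside a set of measure $o(R)$. At a remaining point $z$, for $|\zeta|\le A$,
$$|T(z+\zeta)-T(z)|\le2A\sum_j|z-Rz_j|^{-2}\le\eta/4 .$$
This gives the bound on $H'/H$ in the disc. The bound on $\log|H|$ follows from it and from the $L^1$ estimate. □

The function $d(x)$ is continuous, and $d(x)>d(0)=e_1\sqrt{c_1/k_1}$ for $x>0$. We can therefore fix $x_1,x_2\in(0,L)$ such that $d_i=d(x_i)$ have an irrational ratio. Write $K_i=K(x_i,\cdot)$. For $\ell>0$, put $\omega=\pi/\ell$ and, with sums over $j\in\mathbb Z$,
$$Y_i(t)=\sum_jK_i(t-j\ell),\qquad Z_i(t)=\sum_j(-1)^jK_i(t-j\ell),$$
$$X_i(t)=\sum_j(-1)^j(t-j\ell)K_i(t-j\ell).$$
Thus $Y_i+Z_i$ and $Y_i-Z_i$ are the responses to pulses of mass $2$ at the even and at the odd multiples of $\ell$.

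**Proposition 8.** *There exist $\ell>0$, $s_i\in[0,2\ell)$, $m_i>0$, $n_i\in\mathbb R$ $(i=1,2)$ and $c_0>0$ such that $Y_i>0$ and*
$$Z_i(s_i)=0,\qquad Z_i'(s_i)\ne0,\tag{14}$$
$$\sum_im_iY_i(s_i)=1,\qquad\sum_im_iY_i(s_i-r)\le1-c_0\sin^2\omega r\quad(r\in\mathbb R),\tag{15}$$
$$\sum_in_iZ_i'(s_i)=0,\qquad\sum_in_iX_i(s_i)=1.\tag{16}$$

By (14), the two trains give the same temperature at the points $(x_i,s_i+j\ell)$. Condition (15) is a dual certificate that both are optimal for these periodic demands. Condition (16) will prevent a free change from one train to the other. It cannot be met with a single point $x_i$, and this is where the second space dimension is used.

*Proof.* To avoid a clash with the index, we write $\mathrm i$ for the imaginary unit.

**Choice of the frequency.** Since $d_1/d_2$ is irrational, Kronecker's theorem gives a number $A_0$ with the following property. For any starting point in $(\mathbb R/2\pi\mathbb Z)^2$, the translate by $(\sqrt2-1)(d_1,d_2)\zeta$ comes within $\pi/20$ of $(\pi/4,-\pi/4)$ for some $\zeta\in[0,A_0]$.

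Apply Lemma 7 with $A=2A_0$. It provides sequences $\eta\to0$ and $p\to\infty$ such that both $p$ and $\sqrt2p$ are regular for both $x_1$ and $x_2$. All $o(1)$ below refer to this limit. Let $\sqrt\omega=p+\zeta$ with $\zeta\in[0,A_0]$, and put
$$\Phi_i=\pi+\arg\hat K_i(2\mathrm i\omega)-2\arg\hat K_i(\mathrm i\omega).$$
We have $\hat K_i(z^2)=H_i(z)e^{-d_iz}$. By regularity, $\Phi_i$ equals its value at $\zeta=0$ plus $(\sqrt2-1)d_i\zeta+o(1)$. We may thus choose $\zeta$ so that, modulo $2\pi$,
$$\Phi_1\in[\pi/6,\pi/3],\qquad\Phi_2\in[-\pi/3,-\pi/6].$$
Regularity also gives
$$|\hat K_i(\mathrm in\omega)|=e^{-(d_i+o(1))\sqrt{n\omega/2}}\quad(n=1,2),\qquad\frac{\hat K_i'}{\hat K_i}(\mathrm i\omega)=-\frac{d_i+o(1)}{2\sqrt\omega}\,e^{-\mathrm i\pi/4}.\tag{17}$$
By Lemma 3(i) and Cauchy's inequality, $\hat K_i(\mathrm in\omega)$ and $\hat K_i'(\mathrm in\omega)$ are bounded by $e^{-(d_i-o(1))\sqrt{n\omega/2}}$, uniformly in $n\ge1$.

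**Fourier series.** By Poisson summation,
$$Y_i=\frac1\ell\sum_{n\text{ even}}\hat K_i(\mathrm in\omega)e^{\mathrm in\omega t},\qquad Z_i=\frac1\ell\sum_{n\text{ odd}}\hat K_i(\mathrm in\omega)e^{\mathrm in\omega t},$$
$$X_i=-\frac1\ell\sum_{n\text{ odd}}\hat K_i'(\mathrm in\omega)e^{\mathrm in\omega t}.$$
In each series, the lowest nonzero frequency dominates the sum of the higher ones by an exponentially large factor. This remains true after two differentiations. Since $\hat K_i(0)>0$, we have $Y_i>0$ for large $\omega$.

**Proof of (14) and (16).** The function $Z_i$ has a simple zero $s_i\in[0,2\ell)$ with $\omega s_i+\arg\hat K_i(\mathrm i\omega)=\pi/2+o(1)$ modulo $2\pi$. By (17),
$$Z_i'(s_i)=-\frac2\ell|\hat K_i(\mathrm i\omega)|\,\omega\,(1+o(1)),\qquad X_i(s_i)=\frac2\ell|\hat K_i(\mathrm i\omega)|\,\frac{d_i+o(1)}{2\sqrt{2\omega}} .$$
The ratios $X_i(s_i)/Z_i'(s_i)=-(d_i+o(1))(2\omega)^{-3/2}$ are different for $i=1$ and $i=2$. The linear system (16) is therefore solvable.

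**Proof of (15).** We have
$$Y_i(s_i-r)=\hat K_i(0)/\ell+B_i\,y_i(2\omega r),$$
where $B_i=2|\hat K_i(2\mathrm i\omega)|/\ell$, and $y_i$ is $2\pi$-periodic with $y_i(\phi)=\cos(\phi-\Phi_i)+o(1)$ in $C^2$. Hence $y_1'(0)>0>y_2'(0)$. The positive combination $-y_2'(0)y_1+y_1'(0)y_2$ has derivative exactly zero at $0$. It equals
$$\sin(\Phi_1-\Phi_2)\cos\phi+o(1)\quad\text{in }C^2,$$
and $\sin(\Phi_1-\Phi_2)\ge\sqrt3/2$. For large $\omega$, its only maximum point modulo $2\pi$ is thus $0$, and this maximum is nondegenerate. Take $(m_1,m_2)$ proportional to $(-y_2'(0)/B_1,\ y_1'(0)/B_2)$ and normalize. Finally, fix one sufficiently large $\omega$ in the sequence. □

## 4.3 The lower bound

**Theorem 2.** *There is $C_->0$ such that $\rho(\tau)\ge1+C_-/\tau$ for all $\tau\ge1$.*

*Proof.* Since $\rho$ is nonincreasing, it suffices to treat large $\tau$. We use the objects of Proposition 8. Let $W$ be the least multiple of $2\ell$ exceeding $\tau+3$. We shall fix a small $\alpha\in(0,1]$ and then an integer $N$, both independent of $\tau$. The constants $C$, and those in the symbols $O$, do not depend on $\alpha$, $N$, $W$ or the signs introduced below.

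**A random demand.** Let $\xi_1,\dots,\xi_N$ be independent uniform signs. Let $\psi\in C_c^\infty(0,1)$ be nonnegative with integral $1$. Define
$$\gamma(t)=\frac\alpha W\sum_{l=1}^N\xi_l\,\psi\Big(\frac tW-l\Big),\qquad\chi(t)=\int_t^{t+2W}\gamma .$$
These functions have mean zero, and
$$|\chi|\le2\alpha,\qquad\gamma,\chi'=O(W^{-1}),\qquad\gamma',\chi''=O(W^{-2}),$$
$$\chi'(t)+\gamma(t)=\gamma(t+2W).\tag{18}$$
Write $\gamma_j=\gamma(j\ell)$, $\chi_j=\chi(j\ell)$ and $a_i=Y_i(s_i)/Z_i'(s_i)$. For $j\in\mathbb Z$ put
$$t_{ij}=s_i+j\ell+(-1)^ja_i\gamma_j,\qquad g_{ij}=Y_i(t_{ij}).$$
The function $Y_i$ is $\ell$-periodic and $Z_i$ is $\ell$-antiperiodic. Hence, by (14),
$$Z_i(t_{ij})=\gamma_jg_{ij}+O(W^{-2}),\qquad g_{ij}=Y_i(s_i)+(-1)^ja_i\gamma_jY_i'(s_i)+O(W^{-2}).\tag{19}$$
Let $J=\{j:W\le j\ell<(N+1)W\}$. Its cardinality $M=NW/\ell$ is even. The demand $G_\xi$ consists of the triples $(x_i,t_{ij},g_{ij})$ with $i=1,2$ and $j\in J$.

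**Cost when the signs are known.** Consider the two measures
$$\mu_\pm=\sum_{j\in J}\big(1\pm(-1)^j\big)(1\mp\gamma_j)\,\delta_{j\ell},$$
which are positive for large $W$. Suppose first that the sum is taken over all $j\in\mathbb Z$. By Lemma 4, the bound on $\gamma'$ and (19), the response at $(x_i,t_{ij})$ is then
$$(1\mp\gamma_j)(Y_i\pm Z_i)(t_{ij})+O(W^{-2})=(1-\gamma_j^2)g_{ij}+O(W^{-2})=g_{ij}+O(W^{-2}).$$
Restricting the sum to $J$ removes an amount that decays exponentially with the distance from $j$ to $\mathbb Z\setminus J$. The deficits of $\mu_\pm$ at the points of $G_\xi$ therefore add up to at most $C+CN/W$.

Choose $t_i^\circ$ with $K_i(t_i^\circ)>0$. A deficit at $(x_i,t_{ij})$ is removed by a proportional Dirac mass at $t_{ij}-t_i^\circ$, which is a positive time for large $W$. The total variation of $\gamma$ is $O(N/W)$, so the mass of $\mu_\pm$ is
$$M\mp\sum_{j\in J}\gamma_j-\sum_{j\in J}(-1)^j\gamma_j=M\mp\frac\alpha\ell\sum_l\xi_l+O(N/W).$$
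We choose the better of the two measures and use the inequality $\mathbb E|\sum_l\xi_l|\ge\sqrt{N/3}$. This gives
$$\mathbb E\,V(G_\xi)\le M-\frac\alpha\ell\sqrt{N/3}+C_0+CN/W,\tag{20}$$
with $C_0$ independent of $\alpha$, $N$ and $W$.

**Multipliers.** Put $\Lambda=\sum_in_ia_iY_i'(s_i)$ and
$$m_{ij}=m_i(1-\Lambda\chi_j\gamma_j)+(-1)^jn_i\chi_j,\qquad j\in\mathbb Z.$$
These numbers are positive if $\alpha$ is small and $W$ is large. By (15) and (19), the terms in $\chi_j\gamma_j$ cancel in $\sum_im_{ij}g_{ij}$. This sum is thus $1+O(W^{-2})$ plus a deterministic linear combination of $\chi_j$ and $\gamma_j$. Therefore
$$\mathbb E\sum_{j\in J}\sum_im_{ij}g_{ij}\ge M(1-CW^{-2}).\tag{21}$$

Next let $\Pi(r)=\sum_i\sum_{j\in\mathbb Z}m_{ij}K_i(t_{ij}-r)$. We expand $K_i$ about $s_i+j\ell-r$, and $\chi_j,\gamma_j$ about $r$. The remainders are summable by Lemma 4. With $\chi,\chi',\gamma$ evaluated at $r$, we get, uniformly in $r$,
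$$
\begin{aligned}
\Pi(r)={}&\sum_im_iY_i(s_i-r)+\chi\sum_in_iZ_i(s_i-r)\\
&+\chi'\sum_in_i(X_i-s_iZ_i)(s_i-r)+\gamma\sum_im_ia_iZ_i'(s_i-r)\\
&+\chi\gamma\sum_i\big(n_ia_iY_i'-\Lambda m_iY_i\big)(s_i-r)+O(W^{-2}).
\end{aligned}
$$
The five sums are fixed smooth functions of $r$, which we treat in turn.

- The first is at most $1-c_0\sin^2\omega r$, by (15).
- The second has double zeros on $\ell\mathbb Z$, by (14) and (16). It is therefore $O(\sin^2\omega r)$.
- The third and the fourth are $\ell$-antiperiodic and equal to $1$ at $r=0$, by (14)-(16) and the definition of $a_i$. Each of them is $\cos\omega r+O(|\sin\omega r|)$.
- The fifth is $\ell$-periodic and vanishes at $r=0$, by the definition of $\Lambda$. It is therefore $O(|\sin\omega r|)$.

With (18), this yields
$$\Pi(r)\le1-(c_0-C\alpha)\sin^2\omega r+\frac CW|\sin\omega r|+\gamma(r+2W)\cos\omega r+\frac C{W^2}.$$
We now fix $\alpha$, small enough that $C\alpha\le c_0/2$ and that the $m_{ij}$ are positive. Young's inequality gives
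$$\Pi(r)\le1+\gamma(r+2W)\cos\omega r+CW^{-2}.\tag{22}$$

**Cost when the signs are not known.** Let $\rho>\rho(\tau)$. Let $u_\xi$ be the controls given by Lemma 6 for the family $(G_\xi)$, with $\tau'=\tau+1$. Since $u_\xi$ meets $G_\xi$ and all the terms of $\Pi$ are nonnegative,
$$\sum_{j\in J}\sum_im_{ij}g_{ij}\le\int_0^\infty\Pi\,u_\xi\le(1+CW^{-2})E(u_\xi)+\int_0^\infty\gamma(r+2W)\cos(\omega r)\,u_\xi(r)\,dr .$$
In the last integral, the term carrying $\xi_l$ only involves times $r<(l-1)W$. Changing $\xi_l$ only changes triples with time greater than $nW-1$ for $n=l$, and $(l-1)W+\tau'<lW-1$. So the restriction of $u_\xi$ to $[0,(l-1)W]$ does not depend on $\xi_l$, and the last integral has mean zero. By (21),
$$M(1-CW^{-2})\le(1+CW^{-2})\,\rho\;\mathbb E\,V(G_\xi).$$

**Conclusion.** Fix $N$ such that $(\alpha/\ell)\sqrt{N/3}\ge C_0+2$. For large $W$, (20) gives $\mathbb E\,V(G_\xi)\le M-1$. Letting $\rho$ decrease to $\rho(\tau)$, we find
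$$\rho(\tau)\ge1+\frac{\ell}{NW}-\frac C{W^2}.$$
Since $\tau+3<W\le\tau+3+2\ell$, the theorem follows. □

# 5 Short forecasts

**Theorem 3.** *The ratio $\rho(\tau)$ is finite for every $\tau>0$, and $\tau\log\rho(\tau)\to D^2/4$ as $\tau\to0$.*

*Proof.* **Upper bound.** Let $\eta$ be the inverse of a large integer, and let $\tau$ be small. Cover $[\tau,\infty)$ by the intervals $I_j=[j\eta\tau,(j+1)\eta\tau]$ with $j\ge1/\eta$. Put
$$g_j=\sup_{\Sigma_b\times I_j}(\underline\theta-\theta[0])^+\le\underline\theta .$$
Let $A=\exp\big((D^2+\eta)/(4(1-\eta)\tau)\big)$. This is the power given by Lemma 5(ii) for the level $\bar\theta+\underline\theta$ and the duration $(1-\eta)\tau$.

Let $u_j$ equal $Ag_j/\underline\theta$ on the interval of length $\tau$ that ends at $(j+1)\eta\tau$, and zero elsewhere. By (10), it enforces the constraint on $I_j$. It only uses the weather known at the time when it starts.

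For the initial period, choose a control supported in $[0,\tau]$ that enforces the constraint on $(0,\tau]$, with at most twice the least energy needed for this. Its energy is at most $2E^*$. By monotonicity, the sum of all these controls is a strategy with horizon $\tau$.

If $u^*$ is feasible, (8) gives
$$g_j\le C\int_0^{(j+1)\eta\tau}e^{-\lambda(j\eta\tau-r)}u^*(r)\,dr.$$
Hence $\sum_jg_j\le CE(u^*)/(\eta\tau)$, and so $\rho(\tau)\le2+CA/\eta$. We let $\tau\to0$ and then $\eta\to0$. Finiteness for all $\tau$ follows because $\rho$ is nonincreasing.

**Lower bound.** Fix $x\in(0,L)$ and $t^\circ$ with $K(x,t^\circ)>0$. Let $\tau'=(1+\eta)\tau<1$ and $\rho>\rho(\tau)$. Apply Lemma 6 to the empty demand and to $G=\{(x,t^\circ+1,1)\}$.

We have $u_\emptyset=0$ and $V(G)\le1/K(x,t^\circ)$. Therefore $u_G$ vanishes before the time $t^\circ+1-\tau'$. Since it meets $G$,
$$1\le E(u_G)\sup_{t\le\tau'}K(x,t)\le\frac{\rho}{K(x,t^\circ)}\sup_{t\le\tau'}K(x,t).$$
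By Lemma 4, $\liminf_{\tau\to0}\tau\log\rho(\tau)\ge d(x)^2/(4(1+\eta))$. It remains to let $\eta\to0$ and to take the supremum over $x$. □

Theorem 1 gives the upper bound in (2) for $\tau\ge3$. The finiteness of $\rho(1)$ extends it to $\tau\ge1$. Together with Theorems 2 and 3, this proves (2).

# 6 Conclusion

For the closed-loop model (1), the minimal de-icing energy can be approached by a device with a finite forecast. A relative excess $\eta$ is guaranteed by averaging convex plans over a horizon of order $1/\eta$, and no strategy can guarantee it for all winters with a horizon of smaller order. For very short horizons, the best ratio is $\exp((D^2+o(1))/4\tau)$. The exponent $D$ does not depend on the flow rate or on the surface law.

These are worst-case statements. The frosts used in Theorem 2 are faint, finely timed, and located near two points of the surface, and recorded winters may well allow a faster rate. The constants $C_\pm$ are not explicit, and our bound for $C_+$ involves the relaxation time of the whole structure, which is long for a deep road.

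Several questions remain open. The main one is the exact rate for weather independent of $x$, and for the one-dimensional model of [2], where condition (16) is not available. It would also be useful to treat the Dirichlet inlet condition and the energy functional of [1], a bounded heating power, and forecast errors.
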